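\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{informal}{Informal Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}

\title{Global Convergence of EM on General Gaussian Latent Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the Expectation-Maximization (EM) algorithm learns ferromagnetic Gaussian latent tree models of arbitrary known topology from every non-degenerate initialization. Dagan, Daskalakis and Kandiros proved this for a single latent node. For general trees they excluded spurious interior stationary points of the population likelihood, which leaves open that EM converges to the boundary. We show that it cannot. Given a number of samples polynomial in the size and conditioning of the model, with high probability the likelihood has exactly one local maximum on the closed parameter cube, and EM converges to it. The population EM converges to the true parameters whenever these lie outside an algebraic hypersurface. If the unidentifiable latent variances are held at one, no parameters are excluded and polynomially many iterations suffice. The proofs rest on a monotonicity inequality for the gradient that holds uniformly as edge correlations approach one.
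\end{abstract}

\section{Introduction}

Hidden variables usually make maximum likelihood estimation a non-concave problem. The standard way to attack it is the EM algorithm of \cite{DLR}. For a family $p_\theta(x,y)$ in which only $x$ is observed, EM alternates between two steps:
\begin{itemize}
\item {\bf (E-step)} extend the data distribution of $x$ to a joint distribution, using $p_{\theta^t}(y\mid x)$;
\item {\bf (M-step)} let $\theta^{t+1}$ be the maximum likelihood fit to this joint distribution.
\end{itemize}
The general theory says when the iterates accumulate at stationary points \cite{Wu}, and when they converge from a good initialization \cite{BWY}. Global guarantees are known for special models, such as balanced mixtures of two Gaussians \cite{XHM,DTZ}. They can fail already for three Gaussians, even with infinitely many samples \cite{Jin}.

We consider Gaussian graphical models on a tree in which only the leaves are observed. These models appear in phylogenetics and network tomography. Their parameters can be recovered from pairwise correlations, but likelihood methods are widely used in practice; see the survey \cite{Zw}. The closest work to ours is that of Dagan, Daskalakis and Kandiros \cite{DDK}, who treat positive edge correlations. For every tree, they show that the true parameter is the only stationary point of the population likelihood with all edge correlations in $(0,1)$. For a tree with \emph{one} latent node, they also show that EM converges globally, with polynomial sample and iteration complexity. Later, Clancy, Lyu and Roch \cite{CLR1,CLR2} studied the two-state analogue deep in the reconstruction regime. They prove strong concavity in a box around the truth, and convergence of coordinate ascent from a nearby starting point, with a sample size exponential in the diameter of the tree.

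The obstacle to a global result is the boundary. When an internal edge has correlation $1$, its endpoints merge, and EM fits a smaller, misspecified tree. There are exponentially many such faces, and they carry their own fixed points. This leads to the following question, which is the part of the main question of \cite{DDK} left open there.

\medskip\noindent{\em {\bf Main Question:} On a tree with many latent nodes, can the likelihood have a spurious local maximum on the boundary? Does EM find the true model from an arbitrary initialization, and with how many samples and iterations?}

\medskip
Throughout, the true and initial edge correlations lie in $(0,1)$. We measure complexity by $M$, the largest of three numbers: the number of leaves $n$, the inverse of the smallest true correlation between two leaves, and the inverse distance of the true edge correlations from $1$. Our first result concerns exactly the algorithm of \cite{DDK} (see Theorems~\ref{t:free} and~\ref{t:sample}).

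\begin{informal}
For every tree and every true model, given $\mathrm{poly}(M)/\epsilon^2$ samples, with high probability EM converges from every initialization to the maximum likelihood estimate, which is $\epsilon$-close to the truth. The population EM never converges to a wrong point. It converges to the truth from every initialization, for all true parameters outside the zero set of a nonzero polynomial.
\end{informal}

That algorithm re-estimates the latent variances, although they do not affect the law of the leaves. One can instead run EM over the identifiable family in which they equal $1$. Then we obtain more (see Theorems~\ref{t:unit} and~\ref{t:sample}).

\begin{informal}
For every tree and every true model, EM with unit variances reaches accuracy $\epsilon$ with $\mathrm{poly}(M)/\epsilon^2$ samples and $\mathrm{poly}(M)\log(2/\epsilon)$ iterations, from every initialization at distance at least $1/\mathrm{poly}(M)$ from the boundary. Its population version converges to the truth from every initialization.
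\end{informal}

We also extend the landscape theorem of \cite{DDK} to local maxima on the boundary and to finite samples (see Theorem~\ref{t:land}).

\begin{informal}
The population likelihood has exactly one local maximum on the closed cube of edge correlations, and no other interior critical point. With high probability, the same holds for the likelihood of $\mathrm{poly}(M)$ samples.
\end{informal}

If the true edge correlations lie in a fixed compact subinterval of $(0,1)$, then $M$ is polynomial in $n$ on trees of diameter $O(\log n)$, including stars and balanced trees. In general it can be exponential in the diameter. Two points remain open for the algorithm that re-estimates the variances. We do not bound the time before its geometric convergence begins. Also, in the population setting and for true parameters on the exceptional hypersurface, we do not exclude that its iterates have no limit.

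\paragraph{Proof Ideas.}
Let $g_e$ be the derivative of the log-likelihood in the edge correlation $\rho_e$, and let $\rho^*$ be the truth. We show that at nearly stationary points $\sum_e\rho_eg_e\log(\rho^*_e/\rho_e)$ is positive, unless $\rho$ is close to $\rho^*$. As in \cite{DDK}, we work with the linear messages that a latent node receives from its branches. In place of their quadratic equations we prove one inequality per node, and these telescope along the tree. Near $\rho_e=1$, an EM step changes $1/(1-\rho_e^2)$ by about $g_e$; this is the second-order effect found in \cite{DDK} for one latent node. Hence, away from $\rho^*$, the potential
\[
\Psi(\rho)=\sum_e\frac{\log(1/\rho^*_e)}{1-\rho_e^2}
\]
decreases whenever the likelihood stalls, which gives the polynomial bound. When the latent variances are re-estimated, their drift rescales the terms of $\Psi$. We control this drift by a discrete maximum principle and a \L ojasiewicz-type bound on the length of the trajectory.

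\section{The likelihood landscape}

\subsection{Definitions and properties of the model}

Let $T=(V,E)$ be a tree with leaves $1,\dots,n$, where $n\ge3$. All other nodes are latent and have degree at least $3$, as identifiability requires. So there are at most $n-2$ latent nodes, and $|E|<2n$. For $\rho\in[0,1]^E$, let $z\sim N(0,C)$, where $C_{uv}$ is the product of the $\rho_e$ along the path from $u$ to $v$. Write $x=(z_1,\dots,z_n)$ for the leaves and $\Sigma=\Sigma(\rho)$ for their covariance, and put
\[
K=\Sigma^{-1},\qquad \ell_e=1-\rho_e^2,\qquad \mathcal D=\{\rho\in(0,1]^E:\Sigma(\rho)\succ0\}.
\]
We scale each leaf to have second moment $1$ under the data. The data then enter through their correlation matrix $S$, and up to a constant the log-likelihood is
\[
L(\rho)=-\tfrac12\log\det\Sigma-\tfrac12\tr(KS),
\]
with $L=-\infty$ if $\Sigma$ is singular. For the true parameter $\rho^*\in(0,1)^E$, define
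\[
M=\max\Big\{n,\ \max_{i,j}\frac1{\Sigma_{ij}(\rho^*)},\ \max_e\frac1{1-\rho^*_e}\Big\},\qquad
\eta=\max_{i,j}|S_{ij}-\Sigma_{ij}(\rho^*)|,\qquad w_e=\log\frac1{\rho^*_e}.
\]
The population setting is $\eta=0$. We write $O_M(a)$ for a quantity of absolute value at most $M^ka$, and $\Omega_M(a)$ for one that is at least $M^{-k}a$, where $k$ is universal. Other subscripts have the analogous meaning. \emph{We assume throughout that}
\begin{equation}\label{e:ass}
\eta\le M^{-k_0},
\end{equation}
where the universal constant $k_0\ge3$ is chosen last; no hidden exponent depends on it. Every path extends to a path between leaves, so all entries of $C(\rho^*)$ are at least $1/M$. Conditioning on the latent nodes shows that $\Sigma(\rho^*)\succeq I/M$. Therefore
\begin{equation}\label{e:S}
S_{ij}\ge\frac1{2M},\qquad \frac1{2M}I\preceq S\preceq nI .
\end{equation}
The following fact is standard.

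\begin{claim}\label{c:pos}
Let $\rho\in\mathcal D$ and let $A$ be a set of leaves. All conditional covariances given $x_A$ are nonnegative. Moreover $\E[z_u\mid x_A]=b^\top x$, where $b\ge0$ and $\|b\|_2^2\le b^\top\Sigma b\le\min(1,\|b\|_1^2)$.
\end{claim}
\begin{proof}
By continuity assume $\rho\in(0,1)^E$. The matrix $J=C^{-1}$ has diagonal entries $1+\sum_{e\ni v}\rho_e^2/\ell_e$, entries $-\rho_e/\ell_e$ on edges, and zeros elsewhere. A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. So the conditional covariance $(J_{A^cA^c})^{-1}$ and the regression matrix $-(J_{A^cA^c})^{-1}J_{A^cA}$ are nonnegative. The norm bounds use $0\le\Sigma_{ij}\le1=\Sigma_{ii}$ and $\E z_u^2=1$.
\end{proof}

Let $c_v=c_v(\rho)=\Cov(x,z_v)\in\mathbb R^n$. For an ordered pair of adjacent nodes $u,v$, with $e=uv$, let $A_{uv}$ be the set of leaves on $u$'s side of $e$. Let $a_{uv}$ equal $c_u$ on $A_{uv}$ and zero elsewhere. Define $b_{uv}$ by $\E[z_u\mid x_{A_{uv}}]=b_{uv}^\top x$, and put
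\[
q_{uv}=a_{uv}^\top b_{uv}=b_{uv}^\top\Sigma b_{uv},\qquad p_{uv}=\rho_e^2q_{uv}.
\]
These are the parts of the variances of $z_u$ and $z_v$ that $x_{A_{uv}}$ explains. Hence $q_{vu'}\ge p_{uv}$ for distinct neighbors $u,u'$ of $v$. Multiplying correlations along paths gives
\begin{gather}
c_u=a_{uv}+\rho_ea_{vu},\qquad c_v=\rho_ec_u+\ell_ea_{vu},\qquad c_v=\sum_{u\sim v}\rho_{uv}a_{uv}\quad(v\text{ latent}),\label{e:c}\\
\Sigma b_{uv}=a_{uv}+\rho_eq_{uv}a_{vu}=(1-p_{uv})a_{uv}+\rho_eq_{uv}c_v.\label{e:b}
\end{gather}

\subsection{Stationary points and local maxima}

For a symmetric matrix $\Delta$ with zero diagonal, define
\[
G=K\Delta K,\qquad g_e=a_{uv}^\top Ga_{vu},\qquad \gamma=\sum_e\ell_e|g_e|,\qquad d_v=c_v^\top Gc_v,\qquad\phi_{uv}=a_{uv}^\top Gc_u.
\]
At a leaf, $d_i=\Delta_{ii}=0$. Unless stated otherwise we take $\Delta=S-\Sigma$. Then $g_e=\partial L/\partial\rho_e$, because $\partial\Sigma/\partial\rho_e=a_{uv}a_{vu}^\top+a_{vu}a_{uv}^\top$.

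\begin{definition}
A point $\rho\in\mathcal D$ is \emph{stationary} if $\gamma=0$, that is, if $g_e=0$ whenever $\rho_e<1$. The set of these points is $\mathcal S$. The \emph{clusters} of $\rho$ are the connected components of $(V,\{e:\rho_e=1\})$. With $\tau=1/(8M^2)$, we call $\rho\in\mathcal D$ \emph{regular} if $p_{uv}\ge(\tau/2)^4$ for all adjacent $u,v$.
\end{definition}

Since $\Sigma\succ0$, a cluster contains at most one leaf.

\begin{theorem}\label{t:land}
Under \eqref{e:ass}, $L$ has exactly one local maximizer $\hat\rho$ on $[0,1]^E$. It is the global maximizer and the only critical point in $(0,1)^E$, and $\|\hat\rho-\rho^*\|_\infty=O_M(\eta)$.
\end{theorem}

We use three auxiliary lemmas, proved in Appendix~\ref{a:land}. The first shows that $\gamma$ controls $d$ and $\phi$, however small the $\ell_e$ are.

\begin{lemma}\label{l:flux}
For $\rho\in\mathcal D$, any symmetric $\Delta$ with zero diagonal, and any edge $e=uv$,
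\[
|d_v|\le\gamma,\qquad|d_u-d_v|\le n\ell_e\gamma,\qquad|\phi_{uv}|\le2n\gamma,\qquad|a_{uv}^\top Gc_v|\le2n\gamma .
\]
\end{lemma}

The second deals with small correlations. It implies that stationary points are regular.

\begin{lemma}\label{l:small}
Let $\rho\in\mathcal D$. (a) If $\rho_e\le\tau$, then $g_e>0$. (b) If $\rho$ is not regular, some edge has $\ell_e\ge1/(2n)$ and $g_e\ge\tau^2\rho_e/(16M)$.
\end{lemma}

The third describes a neighborhood of the truth. Let $D(\rho)=\mathrm{KL}(N(0,S)\,\|\,N(0,\Sigma))$, which equals $-L(\rho)$ plus a constant.

\begin{lemma}\label{l:local}
There is a box $\mathcal B$ centered at $\rho^*$ on which $\rho_e,\ell_e\ge1/(2M)$, $\|\nabla L\|=O_M(1)$ and $\nabla^2L\preceq-\Omega_M(1)I$. Some superlevel set $\mathcal W$ of $L$ on $[0,1]^E$ lies in the interior of $\mathcal B$ and contains a box of radius $\Omega_M(1)$ around $\rho^*$. The global maximizer $\hat\rho$ is unique, and $\|\hat\rho-\rho^*\|_\infty=O_M(\eta)$. Finally, $\|K\|\le4M(2D+n)$ on $\mathcal D$.
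\end{lemma}

\subsection{The gradient points towards the truth}

Let $U$ be a nonempty connected set of latent nodes. Let $E[U]$ consist of the edges inside $U$ and the edges from $U$ to leaves. Let $\partial U$ consist of the edges from $U$ to other latent nodes. Put $h_{uv}=b_{uv}/(\rho_{uv}q_{uv})$, so that $h_{uv}\ge0$ and $h_{uv}^\top c_v=1$. We state our main inequality for two arbitrary models $\alpha,\alpha'$, because Lemma~\ref{l:finite} will need this generality.

\begin{lemma}\label{l:key}
Let $\rho\in\mathcal D$ and $\alpha,\alpha'\in(0,1]^E$. Let $\Delta$ be symmetric with zero diagonal, and entrywise within $\eta'\le1$ of $\Sigma(\alpha)-\Sigma(\alpha')$. Put
\[
r_{uv}=h_{uv}^\top c_v(\alpha),\qquad r'_{uv}=h_{uv}^\top c_v(\alpha'),\qquad\lambda_e=\log(\alpha_e/\alpha'_e).
\]
Let $B\ge n$ be an upper bound on $\|K\|$ and on all $1/p_{uv}$, $1/r_{uv}$ and $1/r'_{uv}$. Then, for every $U$,
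\[
\sum_{e\in E[U]}\rho_eg_e\lambda_e\ \ge\ \Omega_B\Big(\max_{e\in E[U]}\lambda_e^2\Big)-O_B\Big(\gamma+\eta'+\sum_{e\in\partial U}|g_e|\Big).
\]
\end{lemma}

\begin{proof}
Fix $\alpha,\alpha',\Delta$. All quantities are continuous in $\rho\in\mathcal D$, so after doubling $B$ we may assume $\rho\in(0,1)^E$. Then $\nu_{uv}=(1-p_{uv})/p_{uv}$ lies in $(0,B]$, and \eqref{e:b} reads
\begin{equation}\label{e:h}
\Sigma h_{uv}=c_v+\nu_{uv}\rho_{uv}a_{uv}.
\end{equation}
By Claim~\ref{c:pos}, $\|h_{uv}\|_1\le\sqrt{n/p_{uv}}\le B$. Hence $r_{uv},r'_{uv}\in[1/B,B]$. Put $y_{uv}=\log(r_{uv}/r'_{uv})$.

\emph{A recursion.} If $u$ is a leaf, then $y_{uv}=\lambda_{uv}$. Now let $v$ be latent, fix a neighbor $o$, and give the other neighbors $i$ probability weights $\pi_i\propto1/\nu_{iv}$. By \eqref{e:h} and \eqref{e:c}, $\Sigma\sum_i\pi_ih_{iv}$ is proportional to $a_{vo}$ on $A_{vo}$. So $\sum_i\pi_ih_{iv}$, which is supported on $A_{vo}$, is a multiple of $b_{vo}$. Its inner product with $c_v$ is $1$, so it equals $\rho_{vo}h_{vo}$. Thus $r_{vo}=(\alpha_{vo}/\rho_{vo})\sum_i\pi_ir_{iv}$, and likewise for $r'$. This gives
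\begin{equation}\label{e:rec}
\lambda_{vo}=y_{vo}-\bar y_{vo},\qquad\text{where }\ \bar y_{vo}=\log\frac{\sum_i\pi_ir_{iv}}{\sum_i\pi_ir'_{iv}}.
\end{equation}
Let $Y=\max\{|y_{iv}|:v\in U,\ i\sim v\}\le2\log B$. Since $|\bar y_{vo}|\le\max_i|y_{iv}|$, we have $|\lambda_e|\le2Y$ on $E[U]$. Also $\|G\|=O_B(1)$. The lemma is therefore trivial unless $\zeta:=\gamma+\eta'\le B^{-k}$ for a large universal $k$, which we now assume.

\emph{One latent node.} Fix $v\in U$ and drop it from subscripts. For distinct neighbors $i,j$, let $\Gamma_{ij}=\rho_i\rho_ja_i^\top Ga_j=O_B(1)$. By \eqref{e:c},
\begin{equation}\label{e:row}
\sum_{j\ne i}\Gamma_{ij}=\rho_ig_i .
\end{equation}
We compute $h_i^\top\Delta h_j=(\Sigma h_i)^\top G(\Sigma h_j)$ in two ways. By \eqref{e:h} and Lemma~\ref{l:flux}, it is $\nu_i\nu_j\Gamma_{ij}+O_B(\gamma)$. Since all paths between the two branches pass through $v$, it is also $r_ir_j-r'_ir'_j+O_B(\eta')$. Define
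\[
X'_{ij}=r'_ir'_j,\qquad X_{ij}=X'_{ij}+\nu_i\nu_j\Gamma_{ij}.
\]
Then $X_{ij}=r_ir_j+O_B(\zeta)\ge1/(2B^2)$, and $\log(X_{ij}/X'_{ij})=y_i+y_j+O_B(\zeta)$. Using $\nu_i\nu_j\le B^2$ and $(X-X')\log(X/X')\ge\min(X,X')\log^2(X/X')$, we obtain
\begin{equation}\label{e:pair}
\Gamma_{ij}(y_i+y_j)=\Gamma_{ij}\log\frac{X_{ij}}{X'_{ij}}+O_B(\zeta)\ge\Omega_B\big((y_i+y_j)^2\big)-O_B(\zeta).
\end{equation}
The node $v$ has at least three neighbors, and $2y_i=(y_i+y_j)+(y_i+y_l)-(y_j+y_l)$. So summing \eqref{e:pair} over pairs and using \eqref{e:row} yields
\begin{equation}\label{e:root}
\sum_i\rho_ig_iy_i\ge\Omega_B\big(\max_iy_i^2\big)-O_B(\zeta).
\end{equation}

Next single out a neighbor $o$, with weights $\pi_i$ as above. Let $Z=\sum_{i\ne o}\pi_iX_{oi}$ and $P_i=\pi_iX_{oi}/Z$, and define $Z',P'$ from $X'$ in the same way. Then $\log(Z/Z')=y_o+\bar y_{vo}+O_B(\zeta)$, so $\log(P_i/P'_i)=y_i-\bar y_{vo}+O_B(\zeta)$. Because $\pi_i\propto1/\nu_i$, we have exactly $\Gamma_{oi}=\kappa\,(ZP_i-Z'P'_i)$ for some $\kappa>0$ independent of $i$. Hence
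\[
\sum_{i\ne o}\Gamma_{oi}\log\frac{P_i}{P'_i}=\kappa\big(Z\,\mathrm{KL}(P\|P')+Z'\,\mathrm{KL}(P'\|P)\big)\ge0 .
\]
This needs no upper bound on $\kappa$, and so no lower bound on the $\nu_i$. With \eqref{e:row} and \eqref{e:pair} it gives
\begin{equation}\label{e:nonroot}
\sum_{i\ne o}\rho_ig_iy_i-\rho_og_o\bar y_{vo}=\sum_{\{i,j\}\not\ni o}\Gamma_{ij}(y_i+y_j)+\sum_{i\ne o}\Gamma_{oi}(y_i-\bar y_{vo})\ge-O_B(\zeta).
\end{equation}

\emph{Summing over $U$.} Root $U$ at a node where $Y$ is attained. Add \eqref{e:root} at the root and \eqref{e:nonroot} at every other node of $U$, taking $o$ to be its parent. By \eqref{e:rec}, an edge inside $U$ contributes $\rho_eg_e\lambda_e$ to the left side. An edge to a leaf contributes the same expression, and an edge of $\partial U$ contributes $O_B(|g_e|)$. The right side is $\Omega_B(Y^2)-O_B(\zeta)$.
\end{proof}

\begin{corollary}\label{c:drift}
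If $\rho$ is regular and $\gamma\le1$, then $\|K\|=O_M(1)$, and for every $U$,
\[
\sum_{e\in E[U]}w_eg_e\le-\Omega_M\Big(\max_{e\in E[U]}(\rho_e-\rho^*_e)^2\Big)+O_M\Big(\gamma+\eta+\sum_{e\in\partial U}|g_e|\Big).
\]
\end{corollary}
\begin{proof}
For a leaf $i$ with neighbor $v$, we have $(K\Delta)_{ii}=(G\Sigma)_{ii}=\phi_{iv}$. Lemma~\ref{l:flux} gives $\tr(KS)\le n+2n^2$, so $\|K\|=O_M(1)$ by \eqref{e:S}. Apply Lemma~\ref{l:key} with $\alpha=\rho^*$ and $\alpha'=\rho$. Here $r'_{uv}=1$ and $r_{uv}\ge\|h_{uv}\|_1/M\ge1/M$, so we can take $B=O_M(1)$. Finally, $|\lambda_e|\ge|\rho_e-\rho_e^*|$ and $\rho_e\lambda_e=-w_e+O_M(\ell_e)$.
\end{proof}

\subsection{No spurious local maxima}

\begin{lemma}\label{l:repel}
The only point of $\mathcal S\cap(0,1)^E$ is $\hat\rho$. At any other point of $\mathcal S$, every cluster $H$ that has an edge satisfies $\sum_{e\in H}w_eg_e<0$.
\end{lemma}
\begin{proof}
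At an interior stationary point, apply Corollary~\ref{c:drift} to the set of all latent nodes. It gives $\|\rho-\rho^*\|_\infty^2=O_M(\eta)$. So $\rho\in\mathcal B$ by \eqref{e:ass}, and $\rho=\hat\rho$ by strict concavity. For the second part, let $U$ be the set of latent nodes of $H$. The edges of $E[U]\cup\partial U$ outside $H$ have $\rho_e<1$, and hence $g_e=0$. The edges of $H$ have $\rho_e-\rho^*_e\ge1/M$. So the sum is at most $-\Omega_M(1)+O_M(\eta)<0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:land}]
By Lemmas~\ref{l:local} and~\ref{l:repel}, it remains to exclude a local maximizer $\rho$ on the boundary. Such a point has $\Sigma\succ0$, since $L$ is finite in the interior. If $\rho$ has zero coordinates, raise them one at a time to a small positive value. By Lemma~\ref{l:small}(a) and continuity, no move decreases $L$. The last move runs through $\mathcal D$, so it strictly increases $L$. Hence $\rho\in\mathcal D$. Local maximality now gives $g_e=0$ where $\rho_e<1$ and $g_e\ge0$ where $\rho_e=1$. This contradicts Lemma~\ref{l:repel}.
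\end{proof}

\section{Convergence of EM}

\subsection{The two EM updates}

From now on a prime denotes the next iterate. At $\rho\in(0,1)^E$, the E-step produces the second moments
\begin{equation}\label{e:E}
\tilde C_{uv}=\Cov(z_u,z_v\mid x)+(Kc_u)^\top S(Kc_v)=C_{uv}+c_u^\top Gc_v .
\end{equation}
In particular $\tilde C_{vv}=1+d_v$. Replacing $S$ by $\Sigma$ in the middle expression gives $C_{uv}$. So Claim~\ref{c:pos} and \eqref{e:S} imply
\begin{equation}\label{e:Ct}
\tilde C_{vv}\le n+1,\qquad\tilde C_{uv}\ge\frac{C_{uv}}{2M},\qquad\tilde C\succeq\frac{C}{2M^2}.
\end{equation}

The \emph{free-variance EM}, which is the algorithm of \cite{DDK}, maximizes over the correlations and all variances. Its M-step matches $\tilde C$ on nodes and edges, so
\begin{equation}\label{e:free}
\rho'_{uv}=\tilde C_{uv}\Big/\sqrt{\tilde C_{uu}\tilde C_{vv}} .
\end{equation}
The latent variances do not influence later correlations. The leaf variances agree with the data after one step. If they disagree initially, the first step uses a positive diagonal rescaling of $S$ in the middle expression of \eqref{e:E}, and it still lands in $(0,1)^E$. So it suffices to study \eqref{e:free}.

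The \emph{unit-variance EM} maximizes over the correlations alone. The distinction is analogous to the one between ordinary and parameter-expanded EM in factor analysis \cite{RT,LRW}. Up to a constant, the expected complete log-likelihood of a unit-variance model $r$ is $\sum_eQ_e(r_e)$, where for $e=uv$
\[
Q_e(r)=-\frac12\log(1-r^2)-\frac{\tilde C_{uu}+\tilde C_{vv}-2r\tilde C_{uv}}{2(1-r^2)} .
\]
Its derivative is $r\varphi_e(r)/(1-r^2)^2$, where
\begin{equation}\label{e:unit}
\varphi_e(r)=1-r^2+(r+1/r)\,\tilde C_{uv}-\tilde C_{uu}-\tilde C_{vv}.
\end{equation}
By \eqref{e:Ct}, $\varphi_e$ decreases strictly on $(0,1]$ from $+\infty$ to a negative value. The update $\rho'_e$ is its unique zero there.

Both algorithms make progress whenever $\gamma$ is not small (see Appendix~\ref{a:em} for the proof).

\begin{lemma}\label{l:ascent}
Both updates preserve $(0,1)^E$ and satisfy $L(\rho')-L(\rho)\ge\Omega_M(\min(\gamma,1)^2)$. If $\rho^{t_0}\in\mathcal W$, then $\|\rho^t-\hat\rho\|_\infty\le O_M(1)\,e^{-\Omega_M(t-t_0)}$ for all $t\ge t_0$.
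\end{lemma}

\subsection{Asymptotic convergence of the free-variance EM}

\begin{theorem}\label{t:free}
Assume \eqref{e:ass}, and run the free-variance EM from any $\rho^0\in(0,1)^E$. If the iterates converge, their limit is $\hat\rho$ and the convergence is eventually geometric. They do converge whenever $\mathcal S$ is finite, which holds in each of the following cases:
\begin{enumerate}
\item[(a)] $S$ lies outside a Lebesgue null set that depends only on $T$;
\item[(b)] $S=\Sigma(\rho^*)$, and $\rho^*$ lies outside the zero set of a nonzero polynomial that depends only on $T$;
\item[(c)] $T$ has one latent node.
\end{enumerate}
\end{theorem}

Recall that $\hat\rho=\rho^*$ in the population setting. Case (c) thus contains the asymptotic convergence theorem of \cite{DDK}. We derive Theorem~\ref{t:free} from three lemmas.

\begin{lemma}\label{l:zero}
Along the free-variance EM, $\gamma_t\to0$ and $\rho^{t+1}-\rho^t\to0$, and every limit point lies in $\mathcal S$.
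\end{lemma}

\begin{lemma}\label{l:one}
The free-variance EM does not converge to a point of $\mathcal S\setminus\{\hat\rho\}$.
\end{lemma}

\begin{lemma}\label{l:finite}
The set $\mathcal S$ is finite in cases (a), (b) and (c).
\end{lemma}

The limit points of a bounded sequence with vanishing steps form a connected set. So the iterates converge if $\mathcal S$ is finite. Whenever they converge, the limit is $\hat\rho$ by Lemmas~\ref{l:zero} and~\ref{l:one}. They then enter $\mathcal W$, and Lemma~\ref{l:ascent} gives the rate. This proves Theorem~\ref{t:free}. We prove Lemma~\ref{l:one} next, and Lemmas~\ref{l:zero} and~\ref{l:finite} in Appendix~\ref{a:em}.

\subsection{The limit is not on the boundary}

In this subsection, the constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the trajectory, and all estimates refer to $t\to\infty$. We need two facts, both proved in Appendix~\ref{a:em}. The first expands the update. Put $\xi_e=\log(1/\ell_e)$ and $\omega_e=\rho_e^2/\ell_e$.

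\begin{lemma}\label{l:expand}
Along the free-variance EM, $\xi'_e-\xi_e=O(\gamma)$, and
\begin{align}
1/\ell'_e&=(1+d_u)\big(1/\ell_e+g_e+O(\gamma)\big)&&\text{for every edge }e=uv,\label{e:inv}\\
\sum_{e\ni v}(\xi'_e-\xi_e)&=2d_v+\sum_{u\sim v}\omega_{uv}(d_v-d_u)+O(\gamma^2)&&\text{for every latent }v.\label{e:bal}
\end{align}
\end{lemma}

The second is a coordinatewise form of the classical Bochnak--\L ojasiewicz inequality \cite{BL}.

\begin{lemma}\label{l:BL}
If $F$ is real analytic near $0\in\mathbb R^N$ and $F(0)=0$, then $|F(a)|=O\big(\sum_i|a_i\,\partial_iF(a)|\big)$ near $0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:one}]
Suppose that $\rho^t\to\bar\rho\in\mathcal S\setminus\{\hat\rho\}$. By Lemma~\ref{l:repel}, some edge $e_0$ has $\bar\rho_{e_0}=1$ and $g_{e_0}(\bar\rho)<0$. Let $\Lambda_t=\sum_{j<t}\gamma_j$. Since $\xi^t_{e_0}\to\infty$, Lemma~\ref{l:expand} gives $\Lambda_t\to\infty$. So errors of size $o(\gamma_j)$ sum to $o(\Lambda_t)$. We will show that $\xi^t_{e_0}=o(\Lambda_t)$, and then that $\Lambda_t=O(1+\max_{j\le t}\xi^j_{e_0})$. As $\Lambda_t$ increases to infinity, these two statements contradict each other.

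In each cluster $H$ of $\bar\rho$ choose a reference node, taking the leaf if $H$ contains one. Let $d_H$ be the value of $d$ at that node, and let $s_H^t=\sum_{j<t}d^j_H$. Thus $s_H^t=0$ if $H$ contains a leaf. The $\ell_e$ inside $H$ tend to $0$, so Lemma~\ref{l:flux} gives
\begin{equation}\label{e:same}
d_v=d_H+o(\gamma)\qquad\text{for all }v\in H.
\end{equation}

\emph{Bounding $\xi$ by $s$.} Suppose $H$ has an edge, and let $\Psi_H=\sum_{e\in H}w_e/\ell_e$. By Lemma~\ref{l:repel}, $\sum_{e\in H}w_eg_e$ has a negative limit. So \eqref{e:inv} and \eqref{e:same} give $\Psi'_H\le\exp(d_H+o(\gamma))\,\Psi_H$ for large $t$. Taking logarithms and summing,
\begin{equation}\label{e:xis}
\xi_e^t\le s_H^t+o(\Lambda_t)\qquad\text{for all }e\in H.
\end{equation}

\emph{A maximum principle for $s$.} Let $H$ be a cluster without a leaf, with $N\ge1$ nodes and $N-1$ edges. Sum \eqref{e:bal} over $v\in H$ and over time. The $\omega$-terms of the edges inside $H$ cancel. If $e$ leads from $H$ to another cluster $H_e$, then $\xi_e^t$ is bounded and $\omega^t_e$ has a finite limit $\bar\omega_e>0$. Using \eqref{e:same}, we get
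\[
2\sum_{e\in H}\xi_e^t=2Ns_H^t+\sum_{e\text{ leaving }H}\bar\omega_e\,(s_H^t-s^t_{H_e})+o(\Lambda_t).
\]
By \eqref{e:xis}, the left side is at most $2(N-1)s_H^t+o(\Lambda_t)$. Therefore
\[
2s_H^t+\sum_{e\text{ leaving }H}\bar\omega_e\,(s_H^t-s^t_{H_e})\le o(\Lambda_t).
\]
For each $t$, consider a cluster that maximizes $s_H^t$. Either it contains a leaf and $s_H^t=0$, or the last inequality applies and its sum is nonnegative. In both cases $\max_Hs_H^t\le o(\Lambda_t)$. Now \eqref{e:xis} gives $\xi^t_{e_0}=o(\Lambda_t)$.

\emph{Bounding $\Lambda$ by $\xi$.} We adapt \L ojasiewicz's argument for the length of gradient trajectories. Let $\mathcal E_j=L(\bar\rho)-L(\rho^j)\ge0$. We have $|\rho^j_e-\bar\rho_e|=O(\ell^j_e)$ for every edge, so Lemma~\ref{l:BL} gives $\mathcal E_j=O(\gamma_j)$. Since $g_{e_0}(\bar\rho)\ne0$, also $\ell^j_{e_0}=O(\gamma_j)$. Put $\delta_t=\min_{j\le t}\ell^j_{e_0}$. For a fixed large $j_0$ and all $j_0\le j<t$, Lemma~\ref{l:ascent} yields
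\[
\gamma_j=O\Big(\frac{\gamma_j^2}{\mathcal E_j+\delta_t}\Big)=O\Big(\frac{\mathcal E_j-\mathcal E_{j+1}}{\mathcal E_j+\delta_t}\Big)=O\Big(\log\frac{\mathcal E_j+\delta_t}{\mathcal E_{j+1}+\delta_t}\Big).
\]
The sum over $j$ telescopes, so $\Lambda_t=O(1+\log(1/\delta_t))=O(1+\max_{j\le t}\xi^j_{e_0})$.
\end{proof}

\subsection{The unit-variance EM needs polynomially many iterations}

\begin{theorem}\label{t:unit}
Assume \eqref{e:ass}, let $\rho^0\in(0,1)^E$, and put $M_0=\max_e\max\{M,\,1/\rho^0_e,\,1/(1-\rho^0_e)\}$. For a universal $k$ and every $\epsilon\in(0,1)$, the unit-variance EM satisfies
\[
\|\rho^t-\hat\rho\|_\infty\le\epsilon\qquad\text{for all }t\ge M_0^k+M^k\log(1/\epsilon).
\]
\end{theorem}

The reason for the stronger conclusion is that the factor $1+d_u$ of \eqref{e:inv} is now absent. The next lemma, proved in Appendix~\ref{a:em}, makes this precise.

\begin{lemma}\label{l:step}
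The unit-variance update satisfies $\rho'_e\ge\min(\rho_e,\tau^2)$ and $|1/\ell'_e-1/\ell_e|\le6M^3|g_e|/\rho_e$. If $\rho$ is regular and $\gamma\le1$, then $1/\ell'_e-1/\ell_e=g_e+O_M(\gamma)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:unit}]
The eigenvalues of $S$ and of $\Sigma(\rho^0)$ lie in $[1/(2M_0),n]$, so $D(\rho^0)=O_{M_0}(1)$. Since $D$ does not increase, Lemma~\ref{l:local} gives $\|K\|=O_{M_0}(1)$ at all times, and hence $g_e=O_{M_0}(1)$. By Lemma~\ref{l:step}, $\rho_e^t=\Omega_{M_0}(1)$ at all times. So the nonnegative potential $\Psi=\sum_ew_e/\ell_e$ starts at $O_{M_0}(1)$ and changes by $O_{M_0}(1)$ per step.

Let $\gamma_*=M_0^{-k_1}$ for a large universal $k_1$. Call step $t$ \emph{long} if $\gamma_t>\gamma_*$, and \emph{short} otherwise. By Lemma~\ref{l:ascent} and $D\ge0$, there are $O_{M_0}(1)$ long steps in total. Together they increase $\Psi$ by $O_{M_0}(1)$.

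At a short step, $\rho^t$ is regular by Lemma~\ref{l:small}(b). If moreover $\rho^t\notin\mathcal W$, then $\|\rho^t-\rho^*\|_\infty=\Omega_M(1)$. In that case Lemma~\ref{l:step} and Corollary~\ref{c:drift}, applied to the set of all latent nodes, give
\[
\Psi'-\Psi=\sum_ew_eg_e+O_M(\gamma_*)\le-\Omega_M(1)+O_M(\gamma_*+\eta)\le-\Omega_M(1).
\]
So there are $O_{M_0}(1)$ short steps outside $\mathcal W$. The iterates therefore enter $\mathcal W$ within $O_{M_0}(1)$ steps, and Lemma~\ref{l:ascent} finishes the proof.
\end{proof}

\subsection{Finite sample guarantees}

\begin{theorem}\label{t:sample}
There is a universal $k$ with the following property. Let $\rho^*\in(0,1)^E$ and $\epsilon,\delta\in(0,1)$. Draw $m\ge M^k\log(2/\delta)/\epsilon^2$ independent samples of the leaves, whose variances may be arbitrary positive numbers. With probability at least $1-\delta$, all of the following hold:
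\begin{enumerate}
\item[(a)] The empirical leaf variances have relative error at most $\epsilon$. The likelihood $L$ has a unique local maximizer $\hat\rho$ on $[0,1]^E$, and $\|\hat\rho-\rho^*\|_\infty\le\epsilon/2$.
\item[(b)] For every $\rho^0\in(0,1)^E$, the free-variance EM converges to $\hat\rho$.
\item[(c)] For every $\rho^0\in(0,1)^E$, the unit-variance EM converges to $\hat\rho$, and $\|\rho^t-\rho^*\|_\infty\le\epsilon$ for all $t\ge M_0^k+M^k\log(2/\epsilon)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Rescale the leaves to have true variance $1$; this does not change $S$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ every empirical second moment has error $O(\sqrt{\log(n/\delta)/m})$, with a universal constant. The same bound then holds for $\eta$. For large $k$ this implies \eqref{e:ass}, and it makes the error in Theorem~\ref{t:land} at most $\epsilon/2$. Since $m\ge n$, the matrix $S$ has a density, so case (a) of Theorem~\ref{t:free} holds almost surely. Now apply Theorems~\ref{t:land}, \ref{t:free} and~\ref{t:unit}.
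\end{proof}

\begin{thebibliography}{99}
\bibitem{BWY} S. Balakrishnan, M. Wainwright and B. Yu. Statistical guarantees for the EM algorithm: from population to sample-based analysis. \emph{Ann. Statist.} 45, 2017.
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{BL} J. Bochnak and S. \L ojasiewicz. A converse of the Kuiper--Kuo theorem. \emph{Proc. Liverpool Singularities Symposium I}, 1971.
\bibitem{CLR1} D. Clancy Jr., H. Lyu and S. Roch. Likelihood landscape of binary latent model on a tree. arXiv:2501.17622.
\bibitem{CLR2} D. Clancy Jr., H. Lyu and S. Roch. Sample complexity of branch-length estimation by maximum likelihood. \emph{ICML}, 2025. arXiv:2507.22038.
\bibitem{DDK} Y. Dagan, C. Daskalakis and A. V. Kandiros. EM's convergence in Gaussian latent tree models. \emph{COLT}, 2022. arXiv:2211.11904.
\bibitem{DTZ} C. Daskalakis, C. Tzamos and M. Zampetakis. Ten steps of EM suffice for mixtures of two Gaussians. \emph{COLT}, 2017.
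\bibitem{DLR} A. Dempster, N. Laird and D. Rubin. Maximum likelihood from incomplete data via the EM algorithm. \emph{J. Roy. Statist. Soc. B} 39, 1977.
\bibitem{Jin} C. Jin, Y. Zhang, S. Balakrishnan, M. Wainwright and M. Jordan. Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. \emph{NeurIPS}, 2016.
\bibitem{LRW} C. Liu, D. Rubin and Y. N. Wu. Parameter expansion to accelerate EM: the PX-EM algorithm. \emph{Biometrika} 85, 1998.
\bibitem{Loj} S. \L ojasiewicz. \emph{Ensembles semi-analytiques}. IHES notes, 1965.
\bibitem{RT} D. Rubin and D. Thayer. EM algorithms for ML factor analysis. \emph{Psychometrika} 47, 1982.
\bibitem{Wu} C. F. J. Wu. On the convergence properties of the EM algorithm. \emph{Ann. Statist.} 11, 1983.
\bibitem{XHM} J. Xu, D. Hsu and A. Maleki. Global analysis of expectation maximization for mixtures of two Gaussians. \emph{NeurIPS}, 2016.
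\bibitem{Zw} P. Zwiernik. Latent tree models. arXiv:1708.00847.
\end{thebibliography}

\appendix
\section{Deferred proofs for the landscape}\label{a:land}

\subsection{The quantity $\gamma$ controls the E-step}

\begin{proof}[Proof of Lemma~\ref{l:flux}]
By continuity assume $\rho\in(0,1)^E$. By \eqref{e:c},
\begin{equation}\label{e:cross}
a_{uv}^\top Gc_v=\rho_e\phi_{uv}+\ell_eg_e .
\end{equation}
Put $\chi_e=\rho_e\ell_eg_e$ and $f_{uv}=\rho_ea_{uv}^\top Gc_v$. Then \eqref{e:c} also gives
\begin{equation}\label{e:f}
f_{uv}=\rho_e^2\phi_{uv}+\chi_e,\qquad d_u=\phi_{uv}+f_{vu},\qquad d_v=\sum_{u\sim v}f_{uv}\quad(v\text{ latent}).
\end{equation}
The first two relations, used in both directions along $e$, imply
\begin{equation}\label{e:diff}
d_u-d_v=\ell_e(\phi_{uv}-\phi_{vu}),\qquad f_{uv}=\frac{\rho_e^2d_u-\rho_e^4d_v}{1-\rho_e^4}+\frac{\chi_e}{1+\rho_e^2}.
\end{equation}
So at every latent node $v$,
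\[
\Big(1+\sum_{e\ni v}\frac{\rho_e^4}{1-\rho_e^4}\Big)d_v-\sum_{u\sim v}\frac{\rho_{uv}^2}{1-\rho_{uv}^4}\,d_u=\beta_v:=\sum_{e\ni v}\frac{\chi_e}{1+\rho_e^2}.
\]
Since $2\rho_e\le1+\rho_e^2$, we have $\|\beta\|_1\le\gamma$. The coefficients on the left are those of the precision matrix of the tree model with edge correlations $\rho_e^2$, and $d$ vanishes on the leaves. Hence $d_v=\sum_{o\text{ latent}}R_{vo}\beta_o$ for every node $v$, where $R$ is the conditional covariance of $z$ given $x$ in that model. As $|R_{vo}|\le1$, we get $|d_v|\le\gamma$.

In that model $R_{vo}=\Cov(z_v,z_o-b^\top x)$, where $b^\top x=\E[z_o\mid x]$ and $\|b\|_1\le\sqrt n$ by Claim~\ref{c:pos}. The correlations of $z_u$ and of $z_v$ with any fixed node differ by a factor $\rho_e^2$, and so by at most $\ell_e$. Therefore $|R_{uo}-R_{vo}|\le(1+\sqrt n)\ell_e\le n\ell_e$, which gives $|d_u-d_v|\le n\ell_e\gamma$. By \eqref{e:diff}, $|\phi_{uv}-\phi_{vu}|\le n\gamma$. Finally,
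\[
(1+\rho_e^2)\phi_{uv}=d_u+\rho_e^2(\phi_{uv}-\phi_{vu})-\chi_e
\]
gives $|\phi_{uv}|\le(n+2)\gamma$. Then \eqref{e:cross} gives $|a_{uv}^\top Gc_v|\le(n+3)\gamma\le2n\gamma$.
\end{proof}

\subsection{Small correlations are pushed up}

\begin{proof}[Proof of Lemma~\ref{l:small}]
For $e=uv$, let $b=b_{uv}/\sqrt{q_{uv}}$, $\bar b=b_{vu}/\sqrt{q_{vu}}$ and $\theta=b^\top\Sigma\bar b=\rho_e\sqrt{q_{uv}q_{vu}}$. Suppose $\theta\le\tau$. By \eqref{e:b}, $Ka_{uv}=\sqrt{q_{uv}}\,(b-\theta\bar b)/(1-\theta^2)$, and symmetrically for $Ka_{vu}$. Hence
\[
g_e=\frac{\sqrt{q_{uv}q_{vu}}}{(1-\theta^2)^2}\Big[(1+\theta^2)\,b^\top S\bar b-\theta\,(b^\top Sb+\bar b^\top S\bar b)+\theta(1-\theta^2)\Big].
\]
By Claim~\ref{c:pos}, $b\ge0$ and $\|b\|_2\le1\le\|b\|_1$, and likewise for $\bar b$. So by \eqref{e:S} the bracket is at least $1/(2M)-2n\theta\ge1/(4M)$. We conclude that
\begin{equation}\label{e:push}
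\rho_e\sqrt{q_{uv}q_{vu}}\le\tau\quad\Longrightarrow\quad g_e\ge\frac{\sqrt{q_{uv}q_{vu}}}{4M}.
\end{equation}
This proves (a).

For (b), root the tree at a latent node. For a node $u$ with parent $v$ and depth $j\le n-2$, let $t_u=\sqrt{p_{uv}}$. Call $u$ \emph{weak} if $t_u<\tau(n+j)/(2n)$. Every such $u$ has a sibling $u'$, and $q_{vu}\ge t_{u'}^2$. If no node is weak, then all $t_u$ and all $\rho_e$ are at least $\tau/2$, so $p_{uv},p_{vu}\ge(\tau/2)^4$ and $\rho$ is regular.

Otherwise, among the weak nodes of largest depth $j$, choose $u$ with the smallest $t_u$. Let $e=uv$ be the edge to its parent. Either $u$ is a leaf and $q_{uv}=1$, or $u$ has a child, which is not weak. In both cases $\sqrt{q_{uv}}\ge\tau(n+j+1)/(2n)$. Hence
\[
\rho_e=\frac{t_u}{\sqrt{q_{uv}}}\le\frac{n+j}{n+j+1}\le1-\frac1{2n}.
\]
By the choice of $u$, we have $\sqrt{q_{vu}}\ge t_{u'}\ge t_u=\rho_e\sqrt{q_{uv}}$. Since $t_u\le\tau$, \eqref{e:push} applies and gives $g_e\ge\rho_eq_{uv}/(4M)\ge\tau^2\rho_e/(16M)$.
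\end{proof}

\subsection{The likelihood near the truth}

\begin{proof}[Proof of Lemma~\ref{l:local}]
For $e=uv$, choose leaves $i,j\in A_{uv}$ whose path passes through $u$, with $i=j=u$ if $u$ is a leaf. Choose $i',j'\in A_{vu}$ in the same way. The usual quartet formula is
\[
\rho_e^2=\frac{\Sigma_{ii'}\Sigma_{jj'}}{\Sigma_{ij}\Sigma_{i'j'}} .
\]
So the map $\Sigma(\rho)\mapsto\rho$ is $O_M(1)$-Lipschitz where all entries of $\Sigma$ are at least $1/(2M)$.

Suppose first that $S=\Sigma(\rho^*)$. The second derivative of $L$ at $\rho^*$ in a unit direction is $-\frac12\tr(K\dot\Sigma K\dot\Sigma)\le-\|\dot\Sigma\|_F^2/(2n^2)$. By the Lipschitz bound, this is $-\Omega_M(1)$. As long as $\|K\|\le2M$, all derivatives of $L$ of order one to three in $(\rho,S)$ are $O_M(1)$. Under \eqref{e:ass}, the stated bounds therefore hold on a box $\mathcal B$ of radius $\Omega_M(1)$. Also, $\nabla L(\rho^*)$ and $D(\rho^*)$ are $O_M(\eta)$.

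We have $D=\frac12\sum_i(\mu_i-1-\log\mu_i)$, where the $\mu_i$ are the eigenvalues of $KS$. Let $\kappa=M^{-k}$ and $\mathcal W=\{D\le\kappa\}$. On $\mathcal W$, every $\mu_i$ is $1+O(\sqrt\kappa)$, so $\|\Sigma-S\|=O(n\sqrt\kappa)$. For large $k$ the Lipschitz bound applies and gives $\|\rho-\rho^*\|_\infty=O_M(\sqrt\kappa+\eta)$. Fix $k$ so that $\mathcal W$ lies in the interior of $\mathcal B$. By \eqref{e:ass}, $D(\rho^*)\le\kappa/2$, so $\mathcal W$ contains a box of radius $\Omega_M(1)$ around $\rho^*$. Strong concavity now gives the uniqueness of $\hat\rho$, and $\|\hat\rho-\rho^*\|_\infty=O_M(\|\nabla L(\rho^*)\|)=O_M(\eta)$.

Finally, $\log\mu\le\mu/2$ gives $\tr(KS)\le4D+2n$. By \eqref{e:S}, $\|K\|\le2M\tr(KS)$.
\end{proof}

\section{Deferred proofs for EM}\label{a:em}

\subsection{Each step increases the likelihood}

\begin{proof}[Proof of Lemma~\ref{l:ascent}]
The open cube is preserved by \eqref{e:Ct}. The basic EM inequality \cite{DLR} says that the gain in log-likelihood is at least the gain in expected complete log-likelihood. In particular, $L(r)-\sum_eQ_e(r_e)$ is minimized at $r=\rho$, so
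\begin{equation}\label{e:fisher}
\frac{dQ_e}{dr}(\rho_e)=g_e .
\end{equation}
Both M-steps maximize over a family that contains the unit-variance models. Also $Q_e(|r|)\ge Q_e(r)$. So for either update and any edge, $L(\rho')-L(\rho)\ge\sup_{|r|<1}Q_e(r)-Q_e(\rho_e)$.

Choose $e$ with $\sigma:=\ell_e|g_e|\ge\gamma/(2n)$, and substitute $r=\tanh s$. Up to a constant,
\[
Q_e=\log\cosh s-A_-\exp(2s)-A_+\exp(-2s),\qquad A_\pm=\tfrac18(\tilde C_{uu}+\tilde C_{vv}\pm2\tilde C_{uv})\in[0,n].
\]
At the current point $s_0>0$, the derivative in $s$ has absolute value $\sigma$. Hence $2A_-\exp(2s_0)\le1+2n+\sigma$. It follows that the second derivative is at least $-c(n+\sigma)$ on $[s_0-1,s_0+1]$, for a universal $c\ge1$. A step of length $\sigma/(c(n+\sigma))$ gains at least $\sigma^2/(2c(n+\sigma))=\Omega_M(\min(\gamma,1)^2)$.

The iterates never leave the superlevel set $\mathcal W$ once they are in it. There, Lemma~\ref{l:local} gives $\min(\gamma,1)=\Omega_M(\|\nabla L\|)$, and strong concavity gives $\|\nabla L\|^2=\Omega_M(L(\hat\rho)-L(\rho))$. So $L(\hat\rho)-L(\rho^t)$, which is $O_M(1)$ on $\mathcal W$, shrinks by a factor $1-\Omega_M(1)$ per step. By strong concavity again, it is at least $\Omega_M(\|\rho^t-\hat\rho\|^2)$.
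\end{proof}

\subsection{The free-variance update near the boundary}

Here the constants may depend on the trajectory. By Lemma~\ref{l:ascent} and $D\ge0$, we have $\gamma_t\to0$. By Lemma~\ref{l:local}, $K$ and $g$ stay bounded.

\begin{proof}[Proof of Lemma~\ref{l:zero}]
By \eqref{e:c}, \eqref{e:E} and \eqref{e:cross}, $\tilde C_{uv}=\rho_e(1+d_u+\ell_e\phi_{vu})+\ell_e^2g_e$. So \eqref{e:free} and Lemma~\ref{l:flux} give
\[
\rho'_e/\rho_e=(1+O(\gamma))\big(1+O(\gamma)+\ell_e^2g_e/\rho_e\big).
\]
In particular $\rho'_e-\rho_e=O(\gamma)\to0$. If $g_e<0$, then $\rho_e>\tau$ by Lemma~\ref{l:small}(a). Hence $\rho'_e/\rho_e\ge1-O(\gamma)$ for every edge. If $\rho$ is not regular, Lemma~\ref{l:small}(b) provides an edge with $\rho'_e/\rho_e\ge1+\Omega(1)-O(\gamma)$.

Let $\Pi_t=\prod_e\rho_e^t$, and let $t$ be large. If $\rho^t$ is not regular, then $\Pi_{t+1}\ge\Pi_t$. If it is regular, then $\Pi_{t+1}\ge\Pi_t/2\ge(\tau/2)^{2|E|}/2$. So $\inf_t\Pi_t>0$. Since $K$ is bounded too, every limit point lies in $\mathcal D$, and it has $\gamma=0$ by continuity.
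\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:expand}]
By \eqref{e:free}, $\ell'_e(1+d_u)$ is the residual variance, under $\tilde C$, of $z_u$ regressed on $z_v$. This is also the residual variance of $z_u-\rho_ez_v$ regressed on $z_v$. Since $c_u-\rho_ec_v=\ell_ea_{uv}$, formula \eqref{e:E} gives
\[
\ell'_e(1+d_u)=\ell_e+\ell_e^2\,a_{uv}^\top Ga_{uv}-\frac{\ell_e^2(a_{uv}^\top Gc_v)^2}{1+d_v}=\ell_e\big(1+\ell_e\phi_{uv}-\chi_e+O(\ell_e\gamma^2)\big).
\]
Here we used $a_{uv}^\top Ga_{uv}=\phi_{uv}-\rho_eg_e$ and Lemma~\ref{l:flux}. The last bracket equals $1-\ell_e(g_e+O(\gamma))$. Inverting it and using $\ell_eg_e^2=O(\gamma)$ gives \eqref{e:inv}. Taking logarithms instead and using \eqref{e:f} gives
\[
\xi'_e-\xi_e=d_u-\ell_e\phi_{uv}+\chi_e+O(\gamma^2)=f_{uv}+f_{vu}+O(\gamma^2),
\]
which is $O(\gamma)$. By \eqref{e:f} and \eqref{e:diff}, $f_{vu}=f_{uv}+\omega_e(d_v-d_u)$. Summing over $u\sim v$ and using $\sum_uf_{uv}=d_v$ gives \eqref{e:bal}.
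\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:BL}]
If the bound fails, then $(0,0)$ lies in the closure of the semianalytic set
\[
\Big\{(a,\kappa):\ \sum_i(a_i\,\partial_iF(a))^2<\kappa F(a)^2\Big\}.
\]
By the curve selection lemma \cite{Loj}, there is an analytic arc $(a(s),\kappa(s))$ that starts at $(0,0)$ and lies in this set for small $s>0$. The function $F(a(s))$ is analytic, not identically zero, and vanishes at $0$. So $|F(a(s))|\le2s\,|\frac{d}{ds}F(a(s))|$ for small $s$. By analyticity we also have $s|\dot a_i(s)|=O(|a_i(s)|)$. Hence $|F|=O(\sum_i|a_i\,\partial_iF|)$ along the arc, which contradicts $\kappa(s)\to0$.
\end{proof}

\subsection{Generically there are finitely many stationary points}

We use standard facts on the dimension of semialgebraic sets \cite{BCR}. Semialgebraic injections preserve dimension. If all fibers of a semialgebraic surjection have dimension $j$, then the dimensions of its domain and its image differ by $j$. Consequently, when a semialgebraic set of dimension at most $N$ is projected to $\mathbb R^N$, the points with an infinite fiber form a set of dimension less than $N$. Such a set lies in the zero set of a nonzero polynomial.

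\begin{proof}[Proof of Lemma~\ref{l:finite}]
Fix $F\subseteq E$, and let $\mathcal D_F$ consist of the $\rho\in\mathcal D$ that equal $1$ exactly on $F$. It suffices to treat each nonempty $\mathcal D_F$. For $\rho\in\mathcal D_F$, let $\mathcal A_\rho$ be the linear map $\Delta\mapsto(g_e)_{e\notin F}$ on symmetric matrices with zero diagonal. It depends rationally on $\rho$, and $\rho$ is stationary exactly when $\mathcal A_\rho(S-\Sigma(\rho))=0$.

Suppose that $\alpha,\alpha'\in(0,1)^E$ agree on $F$ and $\mathcal A_\rho(\Sigma(\alpha)-\Sigma(\alpha'))=0$. Apply Lemma~\ref{l:key} to $\Delta=\Sigma(\alpha)-\Sigma(\alpha')$ and the set of all latent nodes. Its left side and its error term both vanish, so $\alpha=\alpha'$. Thus, for fixed $\rho$ and $\alpha_F$, the map
\begin{equation}\label{e:inj}
\alpha_{E\setminus F}\ \mapsto\ \mathcal A_\rho(\Sigma(\alpha)-\Sigma(\rho))
\end{equation}
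is injective.

For (b), consider the pairs $(\rho,\rho^*)\in\mathcal D_F\times(0,1)^E$ for which $\rho$ is stationary when $S=\Sigma(\rho^*)$. By injectivity, such a pair is determined by $(\rho_{E\setminus F},\rho^*_F)$. So the pairs form a semialgebraic set of dimension at most $|E|$. Project it to $\rho^*$.

For (a), the image of \eqref{e:inj} has dimension $|E\setminus F|$, so $\mathcal A_\rho$ is onto. For each $\rho\in\mathcal D_F$, the symmetric unit-diagonal matrices $S$ that make $\rho$ stationary therefore form an affine space of dimension $\binom n2-|E\setminus F|$. So the stationary pairs $(\rho,S)$ form a set of dimension at most $\binom n2$. Project it to $S$.

For (c), the interior is covered by Lemma~\ref{l:repel}. Index the edges by their leaves. Any other point of $\mathcal D$ has $\rho_i=1$ for exactly one $i$. On that face $L$ is, up to a constant, the sum over $j\ne i$ of the log-likelihoods of the pairs $(x_i,x_j)$. So $g_j=(1+\rho_j^2)(S_{ij}-\rho_j)/\ell_j^2$, and the face contains just one stationary point.
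\end{proof}

\subsection{One step of the unit-variance EM}

\begin{proof}[Proof of Lemma~\ref{l:step}]
We drop the subscript $e=uv$. We have $\varphi(\rho')=0$, and $\varphi(\rho)=\ell^2g/\rho$ by \eqref{e:fisher}. Subtracting these and using \eqref{e:unit} gives
\begin{equation}\label{e:theta}
\ell-\ell'=\vartheta\,\frac{\ell^2g}{\rho},\qquad \frac1{\ell'}-\frac1\ell=\vartheta\,\frac{\ell}{\ell'}\,\frac g\rho,\qquad\text{where }\ \frac1\vartheta=1+\tilde C_{uv}\,\frac{1-\rho\rho'}{\rho\rho'(\rho+\rho')}\ge1 .
\end{equation}
So $\rho'-\rho$ has the sign of $g$. If $\rho\le\tau$, then $\rho'\ge\rho$ by Lemma~\ref{l:small}(a). In general, $\varphi(\rho')=0$ and \eqref{e:Ct} give $\tilde C_{uv}/\rho'\le\tilde C_{uu}+\tilde C_{vv}\le2n+2$, and hence $\rho'\ge\tau\rho$. This proves the first bound.

The equation $\varphi(\rho')=0$ can also be written as
\[
\ell'+(1-\rho')^2\,\tilde C_{uv}/\rho'=\tilde C_{uu}+\tilde C_{vv}-2\tilde C_{uv}.
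\]
The left side is at most $(2n+3)\ell'\le3M\ell'$. By \eqref{e:Ct}, the right side is at least $(1-\rho)/M^2\ge\ell/(2M^2)$. So $\ell/\ell'\le6M^3$, and \eqref{e:theta} gives the second bound.

Finally, suppose the current point is regular and $\gamma\le1$. Then $\rho,\rho'=\Omega_M(1)$, and $g=O_M(1)$ by the bound on $\|K\|$ in Corollary~\ref{c:drift}. By \eqref{e:theta}, $\ell'/\ell=1+O_M(\gamma)$. Together with $\ell/\ell'\le6M^3$, this gives $\ell/\ell'=1+O_M(\gamma)$. Also $1-\rho\rho'\le\max(\ell,\ell')=O_M(\ell)$, so $\vartheta/\rho=1+O_M(\ell)$. Therefore
\[
1/\ell'-1/\ell=g\,\big(1+O_M(\ell+\gamma)\big)=g+O_M(\gamma).\qedhere
\]
\end{proof}

\end{document}
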